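\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage[fleqn]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{result}{Result}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cum}[1]{\left\langle\left\langle #1\right\rangle\right\rangle}

\begin{document}
\title{Time reversal inequalities for filtered shot-noise processes\\ and the variability of neuronal membranes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synaptic conductances rise quickly and decay slowly. We ask how a passive membrane responds when the same shot noise conductance is played backwards. At constant input rate, reversal preserves the amplitude distribution and power spectrum of the conductance, as well as the mean membrane potential $V_m$. We prove that it strictly lowers the variance of $V_m$, and every higher integer moment of the magnitude of the driving force, for alpha kernels, bi-exponential kernels and all bounded nonincreasing kernels that are not rectangular. This holds for all rates, amplitudes and time constants. The inequalities persist under arbitrary additional conductances that are independent of the reversed one, provided that the reversed synapse has the highest or the lowest reversal potential and that this potential differs from rest. For nonincreasing kernels we determine exactly which smooth functions of the driving force are ordered in this way for every weighting of the past input. The proofs rest on an inequality between convolution and cross-correlation. It also shows that the sum of two independent variables with bounded nonincreasing densities on the half-line has no more entropy than their difference.
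\end{abstract}

\section{Introduction}
We study how the direction of time in a shot noise input affects a system that filters it multiplicatively. The main example is the membrane potential $V_m$ of a neuron under synaptic conductance input. Such input is visibly irreversible, since each synaptic event has a fast rise and a slow decay. With the dynamic clamp \citep{robinson1993}, a conductance trace can be injected into a cell either forwards or backwards. The two stimuli have the same histogram and the same spectrum. Does the histogram of $V_m$ distinguish them, and if so, is the same direction always the noisier one?

The usual descriptions of $V_m$ fluctuations cannot see a difference. Approximations that retain only the mean and autocovariance of the conductance \citep{kuhn2004,rudolph2005} give one answer for both directions. Recent exact treatments use rectangular or instantaneous conductances \citep{becker2024,richardson2024}, which are their own mirror images. The necessary information is present in higher order expansions \citep{richardson2005} and in the exact moments, which were obtained by \citet{wolff2008,wolff2010} for exponential kernels and by \citet{brigham2015} for arbitrary kernels and rates; see also \citet{privault2020}. The formula of Brigham and Destexhe is our starting point, because it applies equally to a kernel and to its mirror image. To our knowledge the two have not been compared before.

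The comparison leads to a question about convolutions. If $\check f(u)=f(-u)$, then $f*g$ and $\check f*g$ have the same integral and the same $L^2$ norm. These classical identities are used in work on entropies of sums and differences, which bounds such entropies in terms of those of the summands \citep{melbourne2021,fu2026}. We need to order $\int F(f*g)$ and $\int F(\check f*g)$ for nonquadratic $F$. The closest comparison we know concerns the maximum of a convolution under decreasing rearrangement \citep{fu2025}. Our main idea is to shorten all integration windows at the same speed. For monotone kernels, this reduces the problem to the known fact that a sum with prescribed marginals is most dispersed when its terms vary together \citep{meilijson1979}. Kernels with a rising phase need a separate argument.

We first define the reversed model (Sec.~\ref{sec:model}) and identify a property shared by the standard synaptic kernels (Sec.~\ref{sec:front}). This property yields a convolution inequality (Sec.~\ref{sec:conv}) and an exact comparison of the two filtered processes at constant input rate (Sec.~\ref{sec:main}). We then treat membranes with several synapse types and evaluate the size of the effect (Sec.~\ref{sec:app}). The longer proofs are given in the Appendix.

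\section{Model of Time-Reversed Shot Noise}
\label{sec:model}
This section defines the responses to forward and reversed input and writes both as transformations of one Poisson point process (PPP). Their means turn out to be equal.

Following \citet{brigham2015}, consider
\begin{align}
\tau\frac{d}{dt}Y_t=-Y_t+(1-Y_t)\,Q(t),\qquad Q(t)=\sum_j g(t-x_j),\label{eq:ode}
\end{align}
where the $x_j$ form a PPP on $\mathbb R$ with constant rate $\lambda>0$, and $Y_t$ is the solution that is bounded on $\mathbb R$. Throughout, the kernel $g$ is nonnegative, bounded and zero for negative arguments, with area $0<\gamma=\int g<\infty$. Time is measured in units of $\tau$, except where $\tau$ is shown. We write $\check Y_t$ for the response to the reversed input $Q(-t)$, which is a shot noise with kernel $g(-t)$.

A kernel is called \emph{standard} if it is nonincreasing on $(0,\infty)$, or if on $(0,\infty)$ it is a positive multiple of
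\begin{align}
t\,e^{-\alpha t}\quad\text{(alpha)}\qquad\text{or}\qquad\frac{e^{-\alpha t}-e^{-\beta t}}{\beta-\alpha}\quad\text{(bi-exponential)},\qquad 0<\alpha<\beta.\label{eq:kernels}
\end{align}
The nonincreasing kernels include the exponential kernel $h\,e^{-t/\tau_s}$. They also include the \emph{rectangular} kernels, which equal $h\mathbf 1_{[0,T]}$ almost everywhere.

We denote the area of the kernel in a window of length $s$ after and before $y$ by
\begin{align*}
A_s(y)=\int_y^{y+s}g(u)\,du,\qquad B_s(y)=\int_{y-s}^{y}g(u)\,du.
\end{align*}
The normalized driving force $Z_t=1-Y_t$ equals $\int_0^\infty\exp(-s-\int_{t-s}^tQ)\,ds$. At $t=0$, with $y_j=-x_j$, the forward and reversed driving forces are therefore
\begin{align}
Z=\int e^{-\sum_jB_s(y_j)}\,w(ds),\qquad \check Z=\int e^{-\sum_jA_s(y_j)}\,w(ds),\label{eq:Z}
\end{align}
with $w(ds)=e^{-s}ds$. Other synapses modify $w$, as shown in Sec.~\ref{sec:several}. We therefore allow any \emph{weight}, meaning a nonnegative measure $w$ on $[0,\infty)$ with mass $0<|w|\le1$ and finite first moment.

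The PPP identity $\langle\prod_j\varphi(y_j)\rangle=\exp(-\lambda\int(1-\varphi))$, valid for $0\le\varphi\le1$, gives the stationary form of the moment formula of Brigham and Destexhe:
\begin{align}
\av{Z^n}=\int\!\cdots\!\int\exp\left(-\lambda\int_{\mathbb R}\left(1-e^{-\sum_{i=1}^nB_{s_i}(y)}\right)dy\right)\prod_{i=1}^nw(ds_i).\label{eq:moments}
\end{align}
The moments of $\check Z$ are obtained by replacing $B$ with $A$. Since $A_s(y)=B_s(y+s)$, a translation shows that $\av Z=\av{\check Z}$ for every kernel. For $n\ge2$, windows of different lengths would require different translations, and the moments need not agree.

\section{Front-Loaded Kernels}
\label{sec:front}
We compare the areas that lie ahead of and behind a point drawn from the kernel. For a single window they have the same distribution. For a mixture of windows and a standard kernel, we show that the area ahead is the more dispersed.

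Let $\mu(dy)=g(y)\,dy$. If $\varphi$ is continuous with primitive $\Phi$, then
\begin{align}
\int\left[\varphi(B_s)-\varphi(A_s)\right]d\mu=\int\varphi(A_s(y))\left[g(y+s)-g(y)\right]dy=\Big[\Phi(A_s(y))\Big]_{-\infty}^{+\infty}=0.\label{eq:equi}
\end{align}
Thus $A_s$ and $B_s$ have the same distribution under $\mu$, whatever the kernel.

For bounded functions $U,U'$, we write $U\preceq U'$ if $\int R(U)\,d\mu\le\int R(U')\,d\mu$ for every continuous convex $R$ on a compact interval containing their values. This is the \emph{convex order}. We verify it with the following criterion. Suppose that $\int U\,d\mu=\int U'd\mu$, and that for each level set $I=\{U>c\}$ there is a set $I'$ such that
\begin{align}
\mu(I')=\mu(I),\qquad\int_{I'}U'\,d\mu\ge\int_IU\,d\mu.\label{eq:criterion}
\end{align}
Then $\int(U-c)_+\,d\mu\le\int_{I'}(U'-c)\,d\mu\le\int(U'-c)_+\,d\mu$. Piecewise linear approximation of $R$ gives $U\preceq U'$. Level sets of zero or full mass satisfy Eq.~\eqref{eq:criterion} trivially.

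Let $\nu$ be a finite nonnegative measure on $[0,\infty)$ with finite first moment, and put $A_\nu=\int A_s\,\nu(ds)$ and $B_\nu=\int B_s\,\nu(ds)$. These have equal $\mu$-integrals by Eq.~\eqref{eq:equi}. We call $g$ \emph{front-loaded} if $B_\nu\preceq A_\nu$ for every such $\nu$.

\begin{result}\label{res:front}
Every standard kernel is front-loaded. Nonincreasing kernels satisfy in addition
\begin{align}
\int e^{-B_s}\,\nu(ds)\preceq\int e^{-A_s}\,\nu(ds).\label{eq:exporder}
\end{align}
\end{result}

If $g$ is nonincreasing, then all the $A_s$ are nonincreasing on $(0,\infty)$, and the argument for sums of terms that vary together applies \citep{meilijson1979}. Given a set $I$ of mass $0<p<\gamma$, choose $I'=(0,y)$ of mass $p$. With $c=A_s(y)$, Eq.~\eqref{eq:equi} gives
\begin{align*}
\int_IB_s\,d\mu\le cp+\int(B_s-c)_+\,d\mu=cp+\int(A_s-c)_+\,d\mu=\int_{I'}A_s\,d\mu.
\end{align*}
The set $I'$ does not depend on $s$, so integration against $\nu$ proves Eq.~\eqref{eq:criterion}. The same argument applies to $1-e^{-B_s}$ and $1-e^{-A_s}$. This proves Eq.~\eqref{eq:exporder}, since affine maps preserve the convex order. The alpha and bi-exponential kernels are treated in Appendix~\ref{app:alpha}.

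To obtain strict inequalities, we introduce the continuous function
\begin{align*}
\Gamma(s_1,s_2)=\int\left(A_{s_1}A_{s_2}-B_{s_1}B_{s_2}\right)d\mu,
\end{align*}
which vanishes on the axes and on the diagonal. For $\nu=\delta_{s_1}+\delta_{s_2}$, Eq.~\eqref{eq:equi} gives $\Gamma=\frac12\int(A_\nu^2-B_\nu^2)\,d\mu$. The second derivative of $e^{-x}$ lies between $e^{-2\gamma}$ and $1$ on $[0,2\gamma]$. For this $\nu$ and a front-loaded kernel, it follows that
\begin{align}
0\le e^{-2\gamma}\,\Gamma(s_1,s_2)\le\int\left(e^{-A_\nu}-e^{-B_\nu}\right)d\mu\le\Gamma(s_1,s_2).\label{eq:sandwich}
\end{align}

\emph{If $g$ is standard and not rectangular, then $\Gamma$ is positive somewhere.} It suffices to show that the continuous derivative
\begin{align}
\partial_1\partial_2\Gamma=\int g(y)\left[g(y+s_1)\,g(y+s_2)-g(y-s_1)\,g(y-s_2)\right]dy\label{eq:triple}
\end{align}
does not vanish identically. At $(0,s)$ it equals $\int g(y)\,g(y+s)\,[g(y)-g(y+s)]\,dy$. For a nonincreasing kernel this integrand is nonnegative, and it vanishes almost everywhere for every $s$ only if $g$ is rectangular. For the kernels of Eq.~\eqref{eq:kernels} and $s$ beyond the peak, we have $e^{-\alpha y}g(s)\le g(y+s)\le g(s)$ for $y\geq0$. The integral is then at least $g(s)\int g(y)^2e^{-\alpha y}dy-\gamma\,g(s)^2$, which is positive for large $s$.

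\section{Convolution Inequality}
\label{sec:conv}
The convex order concerns integrals against $\mu$, whereas Eq.~\eqref{eq:moments} contains integrals against $dy$. We connect the two by shortening all windows simultaneously.

Let $f(u)=\nu((u,\infty))$ for $u\ge0$, and $f(u)=0$ otherwise. Up to a null set, every bounded, integrable, nonincreasing function on $[0,\infty)$ arises in this way. We have $B_\nu=f*g$ and $A_\nu=\check f*g$. If $\nu_r$ is the image of $\nu$ under $s\mapsto(s-r)_+$, then
\begin{align*}
B_{\nu_r}(y-r)=\int_r^\infty f(u)\,g(y-u)\,du,\qquad A_{\nu_r}(y+r)=\int_r^\infty f(u)\,g(y+u)\,du.
\end{align*}
Let $F\in C^1[0,\infty)$ with $F(0)=0$. The chain rule in $r$ gives
\begin{align*}
F(B_\nu(y))=\int_0^\infty f(r)\,g(y-r)\,F'\!\left(B_{\nu_r}(y-r)\right)dr,
\end{align*}
and likewise for $A_\nu$ with $y+r$ in place of $y-r$. Since $F'$ is bounded on the relevant range, we may integrate over $y$ and exchange the integrals. Subtracting the two expressions yields
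\begin{align}
\int F(\check f*g)\,dy-\int F(f*g)\,dy=\int_0^\infty f(r)\int\left[F'(A_{\nu_r})-F'(B_{\nu_r})\right]d\mu\,dr.\label{eq:identity}
\end{align}
The inner integral is nonnegative when $g$ is front-loaded and $F'$ is convex. This proves the following.

\begin{result}\label{res:conv}
Let $g$ be front-loaded. Let $f$ be bounded, integrable and nonincreasing on $[0,\infty)$, and zero elsewhere. If $F\in C^1[0,\infty)$, $F(0)=0$ and $F'$ is convex, then
\begin{align}
\int F(f*g)\,dy\le\int F(\check f*g)\,dy.\label{eq:conv}
\end{align}
\end{result}

The choices $F=\pm x^p$ give $\|f*g\|_p\le\|\check f*g\|_p$ for $p\ge2$, and the opposite inequality for $1\le p\le2$. We may also take $F=-x\log(x+\epsilon)$ and let $\epsilon\downarrow0$ by monotone convergence. For independent $X_1,X_2$ with bounded nonincreasing densities on $[0,\infty)$, the differential entropy $\mathcal H$ therefore satisfies
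\begin{align*}
\mathcal H(X_1+X_2)\le\mathcal H(X_1-X_2).
\end{align*}

\section{Exact Comparison of the Filtered Processes}
\label{sec:main}
We now order the moments of the forward and reversed responses. For nonincreasing kernels we extend the comparison to a larger class of functions and show that this class is optimal among smooth functions.

Take $F(x)=1-e^{-x}$ and $\nu=\delta_{s_1}+\cdots+\delta_{s_n}$ in Eq.~\eqref{eq:conv}. The integrand of Eq.~\eqref{eq:moments} is then at least its reversed counterpart at every $(s_1,\ldots,s_n)$.

Now suppose that $\Gamma(s_1,s_2)>0$. By Eqs.~\eqref{eq:sandwich} and \eqref{eq:identity} and the continuity of $\Gamma$, the inequality between the integrands is strict at $(s_1,s_2,0,\ldots,0)$. It remains strict nearby, because $\|A_s-A_{s'}\|_1=\|B_s-B_{s'}\|_1=\gamma|s-s'|$. We have obtained our main result.

\begin{result}\label{res:main}
For every front-loaded kernel, every constant rate and every weight,
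\begin{align}
\av Z=\av{\check Z},\qquad\av{Z^n}\ge\av{\check Z^n},\quad n=2,3,\ldots\label{eq:main}
\end{align}
All these inequalities are strict if the kernel is standard and not rectangular, and $w$ gives positive mass to every open interval of $(0,\infty)$. For such kernels, the solutions of Eq.~\eqref{eq:ode} satisfy
\begin{align*}
\av{Y_t}=\av{\check Y_t},\qquad\cum{Y_t^2}>\cum{\check Y_t^2},
\end{align*}
where double brackets denote cumulants.
\end{result}

The exception is necessary. A rectangular kernel is a translate of its mirror image, so both responses then have the same law.

Equation~\eqref{eq:moments} is limited to integer moments. In Appendix~\ref{app:psi} we instead reverse the input events one at a time, which gives the following.

\begin{result}\label{res:psi}
Let $\psi\in C^3(0,1]$, and suppose that $z^2\psi''(z)$ is nonnegative and nondecreasing. Then
\begin{align}
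\av{\psi(Z)}\ge\av{\psi(\check Z)}\label{eq:psi}
\end{align}
for every nonincreasing kernel, every constant rate and every weight. Conversely, if $\psi\in C^3[0,1]$ satisfies Eq.~\eqref{eq:psi} for all such kernels, rates and weights, then $z^2\psi''(z)$ is nonnegative and nondecreasing.
\end{result}

For nonincreasing kernels we thus have $\av{Z^p}\ge\av{\check Z^p}$ for all real $p\ge1$. The opposite inequality holds for $0<p\le1$, and $\av{\log Z}\le\av{\log\check Z}$.

\section{Application to Neuronal Membranes}
\label{sec:app}
We first extend the comparison to membranes that receive other synaptic input. We then return to a single synapse type and describe the effect of reversal on the correlation time, on the variance for weak synapses, and on the distribution near rest.

\subsection{Several Synapse Types}
\label{sec:several}
Consider the bounded solution of
\begin{align}
\tau\frac{d}{dt}V_t=E_l-V_t+(E_s-V_t)\,Q(t)+\sum_{k=1}^K(E_k-V_t)\,Q_k(t),\label{eq:vm}
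\end{align}
where conductances are expressed in units of the leak, $E_l$ is the resting potential, and $E_s$ and $E_k$ are reversal potentials. The $Q_k$ are nonnegative, locally integrable and jointly independent of $Q$. They may be nonstationary, non-Poisson and correlated with each other. Let $\check V_t$ be the response when $Q$ alone is reversed.

Suppose that $E_s\ne E_l$, and that $E_s$ is the highest or the lowest of the potentials $E_s,E_l,E_1,\ldots,E_K$. Let $\mathcal E$ be the difference of largest modulus among $E_s-E_l$ and the $E_s-E_k$. Then $\kappa_l=(E_s-E_l)/\mathcal E$ lies in $(0,1]$ and $\kappa_k=(E_s-E_k)/\mathcal E$ lies in $[0,1]$. Solving Eq.~\eqref{eq:vm} shows that, given the $Q_k$, the variables $(E_s-V_t)/\mathcal E$ and $(E_s-\check V_t)/\mathcal E$ have the laws of $Z$ and $\check Z$ with
\begin{align*}
w(ds)=\Big(\kappa_l+\sum_k\kappa_k\,Q_k(t-s)\Big)\exp\Big(-s-\sum_k\int_{t-s}^tQ_k(u)\,du\Big)\,ds.
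\end{align*}
This measure has a positive density and satisfies $w([s,\infty))\le e^{-s}$, so it is a weight. We apply Result~\ref{res:main} and average over the $Q_k$.

\begin{result}\label{res:vm}
Under these assumptions, if $Q$ has constant rate and a standard kernel that is not rectangular, then at every time $t$ and for every integer $n\geq2$,
\begin{align*}
\av{V_t}=\av{\check V_t},\qquad\cum{V_t^2}>\cum{\check V_t^2},\qquad\av{|E_s-V_t|^n}>\av{|E_s-\check V_t|^n}.
\end{align*}
\end{result}

This covers the usual model with independent excitation and inhibition at constant rates, $E_i<E_l<E_e$, and exponential, alpha or bi-exponential kernels. Reversing either conductance lowers the variance, and reversing the other as well lowers it further.

\subsection{Correlation Time}
In the model of Eq.~\eqref{eq:ode}, reversal preserves the integral of the autocovariance. To see this, put $W_t=1-\check Y_{-t}$. Then $Z'=1-(1+Q)Z$ and $W'=-1+(1+Q)W$, so that $(ZW)'=W-Z$. Since $0\le ZW\le1$,
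\begin{align}
\left|\int_0^TZ_t\,dt-\int_0^TW_t\,dt\right|\le1.\label{eq:path}
\end{align}

Both autocovariances are nonnegative and integrable. Indeed, the covariance of $\exp(-\int_{-s_1}^0Q)$ and $\exp(-\int_{t-s_2}^tQ)$ equals the mean of their product times $1-e^{-\lambda C(t)}$, where
\begin{align*}
C(t)=\int\left(1-e^{-B_{s_1}(y)}\right)\left(1-e^{-B_{s_2}(y+t)}\right)dy\ge0,\qquad\int C(t)\,dt\le\gamma^2s_1s_2.
\end{align*}
The same holds with $A$ in place of $B$. The variances of the two integrals in Eq.~\eqref{eq:path}, divided by $T$, therefore converge to the integrated autocovariances. The standard deviations differ by at most one, so
\begin{align*}
\int\cum{Y_0\,Y_t}dt=\int\cum{\check Y_0\,\check Y_t}dt.
\end{align*}
The correlation time is the integral of the autocovariance over positive lags divided by the variance. For standard kernels that are not rectangular, reversal thus lengthens it by exactly the factor by which it reduces the variance.

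\subsection{Size of the Effect}
\label{sec:size}
Two asymptotic formulas for Eq.~\eqref{eq:ode} are proved in Appendix~\ref{app:size}. The first concerns weak exponential synapses, $g(t)=h\,e^{-t/\tau_s}$. Let $h\to0$ with $\tau_s$ and $Q_0=1+\av Q$ fixed, and write $k=\tau/\tau_s$. Then
\begin{align}
\cum{Y_t^2}-\cum{\check Y_t^2}\sim\frac{\lambda\tau\,h^3}{3\,Q_0^2\,(Q_0+k)^2\,(Q_0+2k)\,(2Q_0+k)}.\label{eq:weak}
\end{align}
This is one order in $h$ beyond the first order variance $\lambda\tau_sh^2/[2Q_0^3(Q_0+k)]$ of \citet{brigham2015}. For their illustrative parameters ($h=4$, $k=8$, $Q_0=6$), the ratio of the two leading terms is about $2\%$.

The second formula shows a qualitative change near rest. For an exponential kernel, or a kernel of Eq.~\eqref{eq:kernels} with $\tau_s=1/\alpha$, and for any amplitude,
\begin{align}
\lim_{\epsilon\to0}\frac{\log P(Y_t\le\epsilon)}{\log\epsilon}=\lambda\max(\tau,\tau_s),\qquad\lim_{\epsilon\to0}\frac{\log P(\check Y_t\le\epsilon)}{\log\epsilon}=\lambda\,(\tau+\tau_s).\label{eq:rest}
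\end{align}
Power laws at small amplitude are classical for linear shot noise \citep{gilbert1960}. Here the exponent depends on the direction of the input. With forward input, the conductance and the membrane relax together after an event. With reversed input, the slow flank of the conductance precedes the event and the membrane relaxation follows it, so the two times add. In particular, $P(Y_t\le\epsilon)/P(\check Y_t\le\epsilon)$ diverges as $\epsilon\to0$.

\section{Discussion}
We have compared the responses of a passive membrane to a stationary shot noise conductance and to its time reversal. The means agree for every kernel. For exponential, alpha and bi-exponential kernels, the natural direction always gives the larger variance. The inequality involves no assumption of weak synapses, high rate or fast kinetics. It can be tested in dynamic clamp by injecting one trace in both directions, without fitting any parameter, although Eq.~\eqref{eq:weak} shows that the difference is small for weak synapses.

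The variance difference is specific to conductance input. Under current input the membrane is a linear filter, and its variance depends on the input only through the power spectrum. Result~\ref{res:main} shows that for conductance input, even the spectrum and the full amplitude distribution together do not determine the variance of $V_m$.

Some cases remain open. We have proved Result~\ref{res:psi} only for nonincreasing kernels, and its converse uses general weights, so further functions may be ordered when $w(ds)=e^{-s}ds$. A synapse with an intermediate reversal potential can produce a signed weight, to which our argument does not apply. It would also be useful to know whether Eq.~\eqref{eq:conv} holds for every single-peaked kernel that rises more steeply than it decays at each level.

\appendix
\section*{Appendix}

\section{Alpha and Bi-exponential Kernels}
\label{app:alpha}
We complete the proof of Result~\ref{res:front} by verifying Eq.~\eqref{eq:criterion}. The amplitude plays no role, so we use the normalization of Eq.~\eqref{eq:kernels}, with $\beta=\alpha$ for the alpha kernel. On $(0,\infty)$,
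\begin{align}
g''+(\alpha+\beta)\,g'+\alpha\beta\,g=0,\qquad g(0)=0,\qquad g'(0^+)=1.\label{eq:gode}
\end{align}
The derivative of $\log g$ is $-\alpha+1/t$ or $-\alpha+(\beta-\alpha)/(e^{(\beta-\alpha)t}-1)$. In both cases it is strictly decreasing and strictly convex. We may assume that $\nu((0,\infty))>0$.

\subsection{Choice of the comparison set}
For $s>0$, the ratio $g(y-s)/g(y)$ is nondecreasing in $y>0$ and strictly increasing for $y>s$. Hence, of the two functions
\begin{align*}
\frac{B_\nu'(y)}{g(y)}=\int\left(1-\frac{g(y-s)}{g(y)}\right)\nu(ds),\qquad\frac{B_\nu(y)}{g(y)}=\int_0^\infty f(s)\,\frac{g(y-s)}{g(y)}\,ds,
\end{align*}
the first is nonincreasing and the second is strictly increasing. Moreover, $B_\nu$ is positive on $(0,\infty)$ and vanishes at $0$ and at infinity. The first monotonicity shows that a nontrivial level set of $B_\nu$ is an interval $I=(y_1,y_2)$ with $0<y_1<y_2<\infty$. The second shows that $g(y_1)>g(y_2)$.

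Put $L=y_2-y_1$. The function $A_L(x)$ has derivative $g(x+L)-g(x)$. It rises strictly from zero at $x=-L$ to a unique critical point and then falls, and $y_1$ lies on the falling side. There is therefore a point $x_1$ on the rising side with $A_L(x_1)=A_L(y_1)$. Set
\begin{align*}
x_2=x_1+L>0,\qquad I'=(x_1,x_2),\qquad d=y_1-x_1>0.
\end{align*}
Then $I'$ has the same length and mass as $I$, and $g(x_2)>g(x_1)$. It suffices to prove that
\begin{align*}
D(s)=\int_{I'}A_s\,d\mu-\int_IB_s\,d\mu\ge0\qquad\text{for all }s\ge0,
\end{align*}
since integration against $\nu$ then gives Eq.~\eqref{eq:criterion}.

Write $u=D'=S-T$, where
\begin{align*}
S(s)=\int_{I'}g(x)\,g(x+s)\,dx,\qquad T(s)=\int_Ig(y)\,g(y-s)\,dy.
\end{align*}
We have $u(s)=S(s)>0$ for $s\ge y_2$, and $u(d)=0$ because $I=I'+d$. Equality of the masses gives $A_d(x_1)=A_d(x_2)$, so
\begin{align}
D(d)=\int_{x_1}^{x_2}A_d(x)\left[g(x)-g(x+d)\right]dx=-\tfrac12\Big[A_d^2\Big]_{x_1}^{x_2}=0=D(0).\label{eq:Dd}
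\end{align}
We show next that $u(0)>0$ and that $u$ has at most two positive zeros.

\subsection{Sign at the origin}
Reflection about $m=(x_2+y_1)/2>0$ exchanges $I$ and $I'$. Up to endpoints, $I\setminus I'=m+J$ and $I'\setminus I=m-J$ for an interval $J\subset(0,\infty)$ of positive length. With $g_\pm(v)=g(m\pm v)$, equality of the masses reads $\int_J(g_--g_+)=0$.

On $[0,m)$ the function $\log(g_+/g_-)$ starts at zero, is strictly convex and tends to $+\infty$. For $v\ge m$ we have $g_-=0<g_+$. If the initial slope $2(\log g)'(m)$ were nonnegative, then $g_+>g_-$ for all $v>0$, contradicting the equality of masses. The slope is therefore negative. It follows that $g_+$ is decreasing, and that $g_--g_+$ changes sign exactly once, from positive to negative, at some $v_0$. Consequently,
\begin{align*}
u(0)=\int_J\left(g_-^2-g_+^2\right)=\int_J(g_--g_+)^2+2\int_J\left(g_+-g_+(v_0)\right)(g_--g_+)>0.
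\end{align*}

\subsection{Number of zeros}
On $[0,\infty)$, both $S$ and $S'$ solve the differential equation in Eq.~\eqref{eq:gode}, and $S'(0)=\frac12[g(x_2)^2-g(x_1)^2]>0$. The Wronskian of $g$ and $S'$ is thus $S''g-S'g'=-S'(0)\,e^{-(\alpha+\beta)s}<0$. Hence
\begin{align*}
\theta(s)=-2(\alpha+\beta)\,\frac{S'(s)}{g(s)}
\end{align*}
is strictly increasing on $(0,\infty)$. The function $T$ has a Lipschitz derivative, and Eq.~\eqref{eq:gode} gives $T''-(\alpha+\beta)T'+\alpha\beta T=g\mathbf 1_I$ away from $y_1$ and $y_2$. Define
\begin{align*}
u_0=e^{-\alpha s}u,\qquad u_1=e^{(\alpha-\beta)s}u_0',\qquad\text{so that}\qquad u_1'=e^{-\beta s}\,g\,(\theta-\mathbf 1_I).
\end{align*}
Both $u_0$ and $u_1$ vanish at infinity, and $u_1'$ is nonzero outside a finite set. It is negative on $\{\theta<0\}\cup(I\cap\{\theta<1\})$, which is the union of an initial interval and at most one further interval. Thus $u_1'$ cannot take the signs $+,-,+,-$ in this order.

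Suppose that $u$ had three zeros $0<s_1<s_2<s_3$. Since $u_0(0)>0$, there is a point $c_0\in(0,s_1)$ with $u_1(c_0)<0$. Rolle's theorem gives zeros of $u_1$ at some $c_1\in(s_1,s_2)$, $c_2\in(s_2,s_3)$ and $c_3\in(s_3,\infty)$. Then $u_1'$ is positive somewhere in $(c_0,c_1)$, and it takes both signs in each of $(c_1,c_2)$, $(c_2,c_3)$ and $(c_3,\infty)$. This produces the excluded pattern.

By Eq.~\eqref{eq:Dd}, $u$ has a zero $s_0\in(0,d)$, so its positive zeros are exactly $s_0$ and $d$. It is positive on $[0,s_0)$. It is negative on $(s_0,d)$ because $\int_0^du=0$, and positive on $(d,\infty)$ because it is positive for large $s$. Together with $D(0)=D(d)=0$, this proves that $D\ge0$.

\section{General Functions of the Driving Force}
\label{app:psi}
We prove Result~\ref{res:psi}. The kernel is nonincreasing, and we write $\chi(z)=z^2\psi''(z)$.

\subsection{A single input event}
For a weight $w$, put $\zeta_w(y)=\int e^{-B_s(y)}w(ds)$ and
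\begin{align*}
m_r=w([0,r]),\qquad X_r(y)=\int_{(r,\infty)}e^{-B_{s-r}(y)}\,w(ds),\qquad R_r(x)=x\,\psi'(m_r+x).
\end{align*}
Define $\check\zeta_w$ and $\check X_r$ in the same way with $A$ in place of $B$. For fixed $y$, the function
\begin{align*}
r\mapsto m_r+X_r(y-r)=\int\exp\left(-\int_{\min(r,s)}^sg(y-u)\,du\right)w(ds)
\end{align*}
is absolutely continuous, with derivative $g(y-r)X_r(y-r)$. It runs from $\zeta_w(y)$ to $|w|$ within $[e^{-\gamma}|w|,|w|]$. Therefore
\begin{align*}
\psi(\zeta_w(y))-\psi(|w|)=-\int_0^\infty g(y-r)\,R_r\!\left(X_r(y-r)\right)dr.
\end{align*}
The reversed quantities satisfy the same identity with $y+r$. Since $X_r$ and $\check X_r$ are at most $w((r,\infty))$, which is integrable in $r$, Fubini's theorem gives
\begin{align}
\Delta(w)\equiv\int\left[\psi(\zeta_w)-\psi(\check\zeta_w)\right]dy=\int_0^\infty\!\!\int\left[R_r(\check X_r)-R_r(X_r)\right]d\mu\,dr.\label{eq:Delta}
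\end{align}
Equation~\eqref{eq:exporder} shows that $X_r\preceq\check X_r$. With $z=m_r+x$,
\begin{align*}
R_r''(x)=\frac{x\,\chi'(z)}{z^2}+\frac{2\,m_r\,\chi(z)}{z^3}.
\end{align*}
If $\chi$ is nonnegative and nondecreasing, then $R_r$ is convex, and $\Delta(w)\ge0$ for every weight.

\subsection{Poisson input}
We use Lindeberg's method of replacing one term at a time. The bound $0\le\psi''\le\chi(1)/z^2$ implies that $|z\psi'(z)|\le C$ on $(0,1]$ for some constant $C$. Let $\vartheta$ and $\eta$ be finite, nonnegative, nondecreasing functions of $s$. Jensen's inequality, followed by Chebyshev's inequality for oppositely ordered functions, gives
\begin{align}
\left|\psi\left(\int e^{-\vartheta-\eta}\,dw\right)-\psi\left(\int e^{-\vartheta}\,dw\right)\right|\le C\,\frac{\int\eta\,e^{-\vartheta}\,dw}{\int e^{-\vartheta}\,dw}\le\frac{C}{|w|}\int\eta\,dw.\label{eq:lip}
\end{align}
Since $\int A_w\,dy=\int B_w\,dy=\gamma\int s\,w(ds)$ is finite, both expectations in Eq.~\eqref{eq:psi} are finite, and
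\begin{align*}
\epsilon_N=\frac{C}{|w|}\int_{|y|>N}(A_w+B_w)\,dy\longrightarrow0\qquad\text{as }N\to\infty.
\end{align*}
By Eq.~\eqref{eq:lip}, deleting the points outside $[-N,N]$ changes $\av{\psi(Z)}-\av{\psi(\check Z)}$ by at most $\lambda\epsilon_N$.

Given their number, the remaining points are independent and uniform on $[-N,N]$. Replace $A_s(y_j)$ by $B_s(y_j)$ for one point at a time. At each step, condition on the other points. They contribute a nondecreasing exponent $\vartheta(s)$ and so define a weight $w'=e^{-\vartheta}w$. By Eq.~\eqref{eq:lip}, the conditional expectation of $\psi$ changes by
\begin{align*}
\frac1{2N}\int_{-N}^N\left[\psi(\zeta_{w'})-\psi(\check\zeta_{w'})\right]dy\ge\frac{\Delta(w')-\epsilon_N}{2N}\ge-\frac{\epsilon_N}{2N}.
\end{align*}
The mean number of steps is $2N\lambda$. Thus $\av{\psi(Z)}-\av{\psi(\check Z)}\ge-2\lambda\epsilon_N$, and letting $N\to\infty$ proves Eq.~\eqref{eq:psi}.

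\subsection{Converse}
Let $\psi\in C^3[0,1]$. Since $\chi(0)=0$, it suffices to show that Eq.~\eqref{eq:psi} can fail if $\chi'(z)<0$ at some $z\in(0,1]$. Take $g(t)=h(1-t)_+$ for $t>0$. Choose $0<s_1<s_2$ with $\Gamma(s_1,s_2)>0$, a condition that does not depend on $h$, and let $w=\frac z2(\delta_{s_1}+\delta_{s_2})$.

For $r\ge s_1$, the inner integral in Eq.~\eqref{eq:Delta} vanishes by Eq.~\eqref{eq:equi}. For $r<s_1$ we have $m_r=0$, and $X_r$ and $\check X_r$ take values in $[ze^{-\gamma},z]$. If $h$ is small, then $R_r''(x)=\chi'(x)/x\le-2c$ on this interval for some $c>0$. The order $X_r\preceq\check X_r$ and Eqs.~\eqref{eq:equi} and \eqref{eq:sandwich} give
\begin{align*}
\Delta(w)\le-c\int_0^{s_1}\!\!\int\left(\check X_r^2-X_r^2\right)d\mu\,dr\le-\frac{c\,z^2e^{-2\gamma}}2\int_0^{s_1}\Gamma(s_1-r,s_2-r)\,dr<0.
\end{align*}
Only points in a fixed bounded interval affect $Z$ and $\check Z$, and $\psi$ is bounded. Hence $\av{\psi(Z)}-\av{\psi(\check Z)}=\lambda\Delta(w)+O(\lambda^2)$, which is negative for small $\lambda$.

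\section{Asymptotic Formulas}
\label{app:size}
In this appendix $\tau=1$ and $w(ds)=e^{-s}ds$.

\subsection{Weak synapses}
Let $F(x)=1-e^{-x}$ and $\nu=\delta_{s_1}+\delta_{s_2}$, and denote the difference in Eq.~\eqref{eq:identity} by $\Lambda(s_1,s_2)$. Equation~\eqref{eq:moments} gives
\begin{align*}
\cum{Y_t^2}-\cum{\check Y_t^2}=\int_0^\infty\!\!\int_0^\infty e^{-s_1-s_2-\lambda\int F(B_\nu)\,dy}\left(1-e^{-\lambda\Lambda}\right)ds_1\,ds_2.
\end{align*}
By Eq.~\eqref{eq:sandwich}, $e^{-2\gamma}\Lambda_0\le\Lambda\le\Lambda_0$, where
\begin{align*}
\Lambda_0=2\int_0^{\min(s_1,s_2)}\Gamma(s_1-r,s_2-r)\,dr.
\end{align*}
The ratio $\Lambda_0/h^3$ is independent of $h$ and grows at most linearly. As $h\to0$ with $\lambda\gamma=Q_0-1$ fixed, we have $\lambda\Lambda\to0$ and $\lambda\int F(B_\nu)\,dy\to(Q_0-1)(s_1+s_2)$. By dominated convergence, the variance difference is asymptotic to
\begin{align*}
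\lambda\iint e^{-Q_0(s_1+s_2)}\Lambda_0\,ds_1\,ds_2=\frac{\lambda}{Q_0^3}\iint e^{-Q_0(s_1+s_2)}\,\partial_1\partial_2\Gamma\,ds_1\,ds_2.
\end{align*}
For $s_1\le s_2$, Eq.~\eqref{eq:triple} gives $\partial_1\partial_2\Gamma=\frac{h^3}{3k}\left[e^{-k(s_1+s_2)}-e^{-k(2s_2-s_1)}\right]$. The right side therefore equals
\begin{align*}
\frac{\lambda h^3}{3k\,Q_0^3}\left[\frac1{(Q_0+k)^2}-\frac2{(2Q_0+k)(Q_0+2k)}\right],
\end{align*}
which simplifies to Eq.~\eqref{eq:weak}.

\subsection{Distribution near rest}
Let $\ell=B_w$ for the forward response and $\ell=A_w$ for the reversed one, and write $Y$ for either response. We have $1-e^{-x}\le x$ for all $x\ge0$, and $1-e^{-x}\ge e^{-\gamma}x$ on $[0,\gamma]$. Equation~\eqref{eq:Z} then gives
\begin{align*}
e^{-\gamma}\sup_j\ell(y_j)\le Y\le\sum_j\ell(y_j).
\end{align*}
The function $B_w(y)=\int_0^\infty e^{-u}g(y-u)\,du$ vanishes for $y\le0$, and $\log B_w(y)\sim-y/\max(1,\tau_s)$ as $y\to\infty$. The function $A_w(y)$ equals $e^yA_w(0)$ for $y\le0$, and $\log A_w(y)\sim-y/\tau_s$ as $y\to\infty$. The length $M(\epsilon)$ of the set $\{\ell>\epsilon\}$ thus satisfies $M(\epsilon)\sim\tau_*\log(1/\epsilon)$, with $\tau_*=\max(1,\tau_s)$ in the forward case and $\tau_*=1+\tau_s$ in the reversed case.

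The lower bound on $Y$ gives $P(Y\le\epsilon)\le e^{-\lambda M(e^\gamma\epsilon)}$. For the opposite estimate, put $\delta=\epsilon/\log^2\epsilon$. The set $\{\ell>\delta\}$ contains no point with probability $e^{-\lambda M(\delta)}$. The sum of $\ell(y_j)$ over the points outside this set is independent of that event. Its mean is at most $\lambda\int_0^\delta M(v)\,dv=o(\epsilon)$. Markov's inequality gives $P(Y\le\epsilon)\ge(1-o(1))\,e^{-\lambda M(\delta)}$. Taking logarithms of the two estimates proves Eq.~\eqref{eq:rest}.

\end{document}
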